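# THE BEST GUARANTEED SCORE OF CHOICE RULES WITH SIZE CONSTRAINTS FOR GRADED CRITERIA WITHOUT VETO

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Alfandari's choice rule selects at most $p$ alternatives so as to maximize a score, the credibility with which they absorb all the others. We ask what score any such rule can guarantee for a concordance relation without veto, when each criterion has $s\ge2$ grades and the numbers of alternatives and criteria are arbitrary.

We prove that a score of at least $\frac{s+1}{2s}-\frac{s^2-1}{6sp}$ is always attained. We construct instances showing that the constant $\frac{s^2-1}{6s}$ is asymptotically best possible as $p/s^2\to\infty$.

For all $s$ and $p$, the worst-case loss with respect to $\frac{s+1}{2s}$ is of order $\min(s/p,\,1/\sqrt p)$. The size needed to guarantee a credibility above one half is of order $s^2$.

**Key-Words:** Absorbing sets, Concordance, Multiple Criteria Decision Aid, Plotkin bound, Worst-case analysis

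**RESUME :**

Nous étudions le score que peut garantir le choix d'au plus $p$ actions, pour une relation de concordance sans veto dont les critères ont $s\ge 2$ échelons. Un score d'au moins $\frac{s+1}{2s}-\frac{s^2-1}{6sp}$ est toujours atteint. Nous construisons des instances montrant que le second terme est asymptotiquement optimal lorsque $p/s^2\to\infty$. La taille nécessaire pour garantir une crédibilité supérieure à un demi est d'ordre $s^2$.

**Mots-clés :** Aide multicritère à la décision, Analyse au pire cas, Borne de Plotkin, Concordance, Ensembles absorbants

**JEL Classification:** C44, D71

## 1 Introduction

An instance of Multiple Criteria Decision Making (MCDM) consists of a finite set $X$ of alternatives and a finite set $\mathcal C$ of criteria, with non-negative weights $w_c$ of total one. Let $g_c(a)$ be the performance of $a\in X$ on criterion $c$. Without vetoes or thresholds, outranking methods measure the credibility of "$a$ is at least as good as $b$" by the *concordance relation*

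$$R(a,b)=\sum_{c\,:\,g_c(a)\ge g_c(b)}w_c .$$

Performances are often grades on a short ordinal scale. For $s\ge2$, we call an instance *$s$-graded* if all performances belong to $[s]=\{1,\dots,s\}$ and $R$ is the above relation.

Alfandari [2] evaluates a non-empty set $A\subseteq X$ by the credibility with which it absorbs $X$, and maximizes this quantity under a size constraint:

$$score(A)=\min_{b\in X}\max_{a\in A}R(a,b),\qquad \sigma(p)=\max_{1\le|A|\le p}score(A).$$

His rule $C_p$ returns a set of score $\sigma(p)$, so no rule selecting at most $p$ alternatives scores higher. As recalled in [2], a degree of credibility can be read as true only if it exceeds $1/2$. However, no a priori bound on $\sigma(p)$ is given there. We therefore study

$$\sigma_s(p)=\inf\{\sigma(p): \text{the instance is $s$-graded}\},$$

which is the best score that a rule of size $p$ can promise before the data are known. Throughout, we set

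$$\lambda_s=\frac{s+1}{2s},\qquad V_s=\frac{s^2-1}{6s},\qquad L(s,p)=\lambda_s-\sigma_s(p),$$

and we call $L(s,p)$ the *loss*.

Two lines of earlier work bear on this question. The first comes from coding theory. Take $k$ alternatives, with $k$ a multiple of $s$. Take as equally weighted criteria all the *balanced* gradings, that is, those using each grade $k/s$ times. Then

$$R(a,b)=\lambda_s-\frac{s-1}{2s(k-1)}\qquad\text{for }a\ne b. \tag{1}$$

Hence $L(s,p)\ge\frac{s-1}{2sp}$ when $s$ divides $p+1$. This is the extremal configuration for the Plotkin bound [11], whose averaging argument limits the size of interior stable sets, and therefore of kernels. For $s=2$ kernels always exist, and the argument gives a matching guarantee (Remark 1). For $s\ge3$, Condorcet cycles appear and kernels may fail to exist.

The second line comes from social choice, where criteria are strict rankings. Alon et al. [3] and Ai and Yi [1] bound the size of majority dominating sets in terms of the number of voters. For arbitrarily many voters, Bourneuf, Charbit and Thomassé [4] and Charikar, Ramakrishnan and Wang [5] proved that $\sigma(p)\ge\frac12-O(1/\sqrt p)$. The latter authors then showed that this order is optimal ([6], quoted here as reported in [1]). The sampling argument of [5] adapts to graded criteria and gives $L(s,p)=O(1/\sqrt p)$.

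For fixed $s\ge3$, these methods leave the loss between $\frac{s-1}{2sp}$ and $O(1/\sqrt p)$. We show that neither bound is sharp. Our results are the following, for $s\ge2$ and $p\ge1$.

- $L(s,p)\le V_s/p$ (Proposition 3).
- $L(s,p)=(1-o(1))\,V_s/p$ as $p/s^2\to\infty$, and in particular as $p\to\infty$ for each fixed $s$ (Proposition 8). The worst instances thus lose asymptotically $(s+1)/3$ times as much as Plotkin's configuration.
- $L(s,p)$ lies within absolute constant factors of $\min(s/p,\,1/\sqrt p)$. The least size that guarantees a score above $1/2$ is of order $s^2$, and is at most $\lceil s^2/3\rceil$ (Proposition 9).

The first two items are the main contribution, and to our knowledge they are new for every $s\ge3$. The third locates at $p\approx s^2$ the transition to the rate known from [4, 5, 6].

Section 2 extends $R$ to lotteries and gives it a Euclidean form. The guarantees are derived from this form in Section 3. Section 4 contains the worst-case instances and a comparison with kernels. Section 5 lists the remaining questions.

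## 2 Preference relation over lotteries

We first describe a single scale. Equip $\mathbb R^s$ with the inner product $\langle y,y'\rangle=\frac12\sum_k y_ky'_k$ and the associated norm. Let $e_1,\dots,e_s$ be the standard basis, $u=(1/s,\dots,1/s)$ and $z_i=e_i-u$. Define the $s\times s$ matrices $J$ and $M$ by

$$J_{ki}=\operatorname{sgn}(i-k)-\frac{2(i-k)}s,\qquad M=I+J .$$

The matrix $J$ is skew-symmetric. If $i-k\equiv d\pmod s$ with $1\le d\le s-1$, then $J_{ki}=1-2d/s$. Hence $J$ is circulant, its entries lie in $[-1,1]$, and its rows and columns sum to zero.

Now consider an $s$-graded instance. Let $H=(\mathbb R^s)^{\mathcal C}$, with inner product $\sum_c w_c\langle y_c,y'_c\rangle$. The matrices $J$ and $M$ act on $H$ criterion by criterion.

**Definition 1.** For $a\in X$, let $z(a)=(z_{g_c(a)})_{c\in\mathcal C}\in H$ and $h(a)=\frac1s\sum_cw_cg_c(a)$. A *lottery* is a probability distribution on $X$. The functions $z$ and $h$ are extended linearly to lotteries, and $R$ is extended bilinearly.

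**Proposition 1.** *In an $s$-graded instance, for all lotteries $\mu,\nu$, all $a\in X$ and all $y\in H$,*

$$R(\mu,\nu)=\lambda_s+h(\mu)-h(\nu)+\langle Mz(\mu),z(\nu)\rangle, \tag{2}$$

$$R(\mu,\mu)=\lambda_s+\|z(\mu)\|^2, \tag{3}$$

$$\|My\|^2=\|y\|^2+\|Jy\|^2,\qquad \|Mz(a)\|^2=V_s. \tag{4}$$

**Proof.** For grades $i,k$ we have $\langle Mz_i,z_k\rangle=\frac12\left(\mathbf 1[i=k]-\frac1s+J_{ki}\right)$. Therefore

$$\mathbf 1[i\ge k]=\frac{1+\mathbf 1[i=k]+\operatorname{sgn}(i-k)}2=\lambda_s+\frac{i-k}s+\langle Mz_i,z_k\rangle. \tag{5}$$

Averaging over criteria and lotteries gives (2). Skew-symmetry gives $\langle Jy,y\rangle=0$, which implies (3) and the first part of (4). Finally, for every grade $i$,

$$\|Mz_i\|^2=\frac{s-1}{2s}+\frac12\sum_{d=1}^{s-1}\Big(1-\frac{2d}s\Big)^2=\frac{s-1}{2s}+\frac{(s-1)(s-2)}{6s}=V_s .$$

This gives the second part of (4). $\square$

The next notion is a variant of the maximal lotteries of voting theory [7], in which ties count in favour of the selected alternative.

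**Definition 2.** An *equilibrium* of a non-empty set $U\subseteq X$ is a lottery $\mu$ supported in $U$ such that

$$R(\mu,b)\ge\lambda_s+\|z(\mu)\|^2\qquad\text{for all }b\in U. \tag{6}$$

**Proposition 2.** *In an $s$-graded instance, every non-empty $U\subseteq X$ has an equilibrium.*

**Proof.** Consider the symmetric two-player game on $U$ in which playing $b$ against $a$ pays $-R(a,b)$. Every finite symmetric game has a symmetric mixed Nash equilibrium [10]. Such a strategy $\mu$ satisfies $R(\mu,b)\ge R(\mu,\mu)$ for all $b\in U$. By (3), this is (6). $\square$

## 3 Guaranteed score of the choice rule

### 3.1 Sequential sampling

We draw alternatives one at a time, each from an equilibrium of the alternatives not yet absorbed. As long as such alternatives remain, their equilibria are pushed away from the origin of $H$. By (6), this makes the later draws more effective.

**Proposition 3.** *For every $s$-graded instance and every $p\ge1$,*

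$$\sigma(p)\ \ge\ \frac{s+1}{2s}-\frac{s^2-1}{6sp}.$$

**Proof.** Let $\epsilon=\lambda_s-\sigma(p)$ and $v=V_s+\epsilon$. We may assume $\epsilon>0$.

Fix an equilibrium of each non-empty subset of $X$, and let $U_1=X$. For $k=1,\dots,p$, let $\mu_k$ be the equilibrium of $U_k$, draw $\alpha_k$ from $\mu_k$, and set

$$U_{k+1}=\{b\in U_k: R(\alpha_k,b)\le\lambda_s-\epsilon\}.$$

This set is non-empty because $score(\{\alpha_1,\dots,\alpha_k\})\le\sigma(p)$. Let $\mu_{p+1}$ be the equilibrium of $U_{p+1}$. For $k\le p+1$ and $j\le p$, define

$$m_k=z(\mu_k),\qquad y_k=\epsilon+\mathbb E\|m_k\|^2,\qquad \xi_j=Mz(\alpha_j)-Mm_j .$$

By (4) and convexity, $\|m_k\|^2\le\|Mm_k\|^2\le V_s$. Hence $0<y_k\le v$.

Given $\alpha_1,\dots,\alpha_{j-1}$, the vector $\xi_j$ has mean zero. So $\mathbb E\langle\xi_i,\xi_j\rangle=0$ for $i\ne j$, and by (4),

$$\mathbb E\|\xi_j\|^2=V_s-\mathbb E\|Mm_j\|^2\le V_s-\mathbb E\|m_j\|^2=v-y_j. \tag{7}$$

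Let $j<k\le p+1$. The lottery $\mu_k$ is supported in $U_{j+1}\subseteq U_j$. Therefore

$$R(\alpha_j,\mu_k)\le\lambda_s-\epsilon\qquad\text{and}\qquad R(\mu_j,\mu_k)\ge\lambda_s+\|m_j\|^2 .$$

Subtracting and using (2), we get

$$h(\alpha_j)-h(\mu_j)+\langle\xi_j,m_k\rangle\le-\epsilon-\|m_j\|^2 .$$

Since $h(\alpha_j)-h(\mu_j)$ has mean zero,

$$\mathbb E\langle\xi_j,m_k\rangle\le-y_j. \tag{8}$$

In particular $\mathbb E\|\xi_j\|^2>0$, so (7) gives $y_j<v$ for $j\le p$.

We now apply Bessel's inequality to $m_k$ and the orthogonal family $(\xi_j)_{j<k}$, for the inner product $\mathbb E\langle\cdot,\cdot\rangle$. By (7) and (8),

$$y_k\ \ge\ \epsilon+\sum_{j<k}\frac{(\mathbb E\langle\xi_j,m_k\rangle)^2}{\mathbb E\|\xi_j\|^2}\ \ge\ t_k,\qquad\text{where }\ t_k=\epsilon+\sum_{j<k}\frac{y_j^2}{v-y_j}.$$

The function $x\mapsto x^2/(v-x)$ increases on $[0,v)$. So for $k\le p$,

$$t_{k+1}\ge t_k+\frac{t_k^2}{v-t_k}=\frac{v\,t_k}{v-t_k},\qquad\text{that is,}\qquad \frac1{t_{k+1}}\le\frac1{t_k}-\frac1v .$$

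Since $t_1=\epsilon$ and $t_{p+1}\le y_{p+1}\le v$, summation gives $1/v\le1/\epsilon-p/v$. Thus $(p+1)\epsilon\le V_s+\epsilon$, and $\epsilon\le V_s/p$. $\square$

For example, with three grades the rule $C_3$ always has score at least $14/27>1/2$, however many alternatives and criteria there are.

**Remark 1.** For $s=2$, Proposition 3 and (1) give $\sigma_2(p)=\frac34-\frac1{4p}$ for odd $p$. This case is essentially the Plotkin bound. Indeed $J=0$, so $h(a)\ge h(b)$ implies $R(a,b)\ge R(b,a)$. Scanning the alternatives by decreasing $h$, and keeping those not yet absorbed, then produces a kernel in any cut. For $s\ge3$ we have $J\neq0$, and this argument is not available.

### 3.2 Independent sampling

When $p$ is small compared with $s^2$, a better bound is obtained from independent draws. The proof is that of [5], with an equilibrium in place of a maximal lottery.

**Proposition 4.** *For all $s\ge2$ and $p\ge1$, $L(s,p)\le\sqrt{\pi/(2p)}$.*

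**Proof.** Let $\mu$ be an equilibrium of $X$, and let $\hat\mu$ be the empirical distribution of $p$ independent draws from $\mu$. For each criterion, set

$$d_c=\max_k|\hat\mu(g_c\ge k)-\mu(g_c\ge k)|.$$

The Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant [9], gives $\Pr(d_c>r)\le2\exp(-2pr^2)$ for all $r>0$. Integrating, $\mathbb E\,d_c\le\sqrt{\pi/(2p)}$. Some sample therefore satisfies $\sum_cw_cd_c\le\sqrt{\pi/(2p)}$. For its support $A$ and any $b\in X$,

$$\max_{a\in A}R(a,b)\ge R(\hat\mu,b)\ge R(\mu,b)-\sum_cw_cd_c\ge\lambda_s-\sqrt{\pi/(2p)}.\qquad\square$$

**Remark 2.** Indifference thresholds are covered as well. Suppose that performances are real and that criterion $c$ supports $a$ against $b$ when $g_c(a)\ge g_c(b)-q_c$, with $q_c\ge0$. Suppose also that on each criterion, a chain of performances increasing by more than $q_c$ at each step has at most $s$ terms. Regrade $a$ by the number of terms of the longest such chain ending at $a$. This gives an $s$-graded relation $R'\le R$. The worst-case score over this larger class is therefore still $\sigma_s(p)$.

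Vetoes, on the other hand, must be excluded. Give each alternative grade $s$ on a criterion of its own and grade $1$ elsewhere. If a gap of $s-1$ triggers a veto, then $\sigma(p)=0$ for all $p<|X|$.

## 4 On the tightness of the guarantee

### 4.1 Reduction to lotteries

To bound $\sigma(p)$ from above, one needs an alternative poorly absorbed by any given set of size $p$. We first show that a lottery suffices. The device is a product of instances. Tuples whose comparisons add up over coordinates are also used in [1].

**Proposition 5.** *Suppose that in some $s$-graded instance, for every non-empty $A$ with $|A|\le p$, there is a lottery $\nu$ such that $R(a,\nu)\le\lambda$ for all $a\in A$. Then $\sigma_s(p)\le\lambda$.*

**Proof.** Fix $\eta>0$ and an integer $r>p/(4\eta^2)$. Take $X^r$ as the set of alternatives. For $c\in\mathcal C$ and $i\in[r]$, introduce a criterion of weight $w_c/r$ which gives grade $g_c(a^i)$ to $a=(a^1,\dots,a^r)$. This instance is $s$-graded, with relation

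$$R'(a,b)=\frac1r\sum_{i=1}^rR(a^i,b^i).$$

Let $A\subseteq X^r$ with $1\le|A|\le p$. For each $i$, let $\nu_i$ be the lottery associated with $\{a^i:a\in A\}$. Draw the coordinates $b^i$ independently from the $\nu_i$.

For $a\in A$, the variable $R'(a,b)$ has mean at most $\lambda$ and variance at most $1/(4r)$. By Chebyshev's inequality, it exceeds $\lambda+\eta$ with probability less than $1/p$. So some $b$ satisfies $R'(a,b)\le\lambda+\eta$ for all $a\in A$. Hence $\sigma_s(p)\le\lambda+\eta$, and $\eta$ is arbitrary. $\square$

### 4.2 Construction of the instances

We start from Plotkin's configuration on a set of labels. Suppose that the selected alternatives avoid a set $F$ of labels, and write $u+Z_F$ for the distribution of grades on $F$. Formula (2) suggests that the most damaging opponent deviates from $u$ in the direction $MZ_F=Z_F+JZ_F$, whereas Plotkin's configuration only offers $Z_F$. We therefore create alternatives carrying the correction $JZ_F$, for every $F$.

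The difficulty is that the decision-maker may select corrected alternatives too. Reversing the scale will show that their corrections are of almost no use for absorption. Indexing alternatives by a label and a set of labels is an idea used for majority tournaments in [3].

Fix an integer $f\ge1$ such that $s$ divides $N=p+f$, and real numbers $0<\beta\le\theta<1$. Set

$$\tau=\frac{1-\theta}{2s},\qquad \omega=\exp\Big(-\frac{f\tau^2}{4\beta^2}\Big)=\exp\Big(-\frac{f(1-\theta)^2}{16s^2\beta^2}\Big).$$

Let $G:[N]\to[s]$ be a uniformly random balanced grading. For $x\in[N]$, and for $F\subseteq[N]$ with $|F|=f$, define the following random vectors of $\mathbb R^s$:

$$Z_x=z_{G(x)},\qquad Z_F=\frac1f\sum_{x\in F}Z_x,\qquad W_F=\Pi\big(\operatorname{clip}(\beta JZ_F)\big).$$

Here $\operatorname{clip}$ moves each coordinate to the nearest point of $[-\tau,\tau]$, and $\Pi$ is the orthogonal projection onto the vectors of sum zero. Since $G$ is balanced, $\sum_{x\in[N]}Z_x=0$.

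The coordinates of $W_F$ sum to zero and are at most $2\tau=(1-\theta)/s$ in absolute value. Therefore

$$\rho_{x,F}=u+\theta Z_x+W_F=(1-\theta)u+\theta e_{G(x)}+W_F$$

is a probability distribution on $[s]$.

**Definition 3.** The alternatives of the instance $\mathcal I(f,\theta,\beta)$ are the triples $(x,F,l)$ with $x\in[N]$, $F\subseteq[N]$, $|F|=f$ and $l\in\{0,\dots,p\}$. To grade them at random, first draw $G$. Then give each $(x,F,l)$ a grade drawn from $\rho_{x,F}$, independently given $G$. The criteria are the possible resulting gradings, weighted by their probabilities.

This is a finite $s$-graded instance. The next proposition controls the clipping error $T_F=W_F-\beta JZ_F$.

**Proposition 6.** *For every $F\subseteq[N]$ with $|F|=f$:*

(i) $\mathbb E\|MZ_F\|^2=\dfrac{pV_s}{f(N-1)}\le\dfrac{V_s}f$;

(ii) $\mathbb E\|W_F\|^2\le\beta^2V_s/f$;

(iii) $\mathbb E\|T_F\|^2\le16\beta^2\omega^2V_s/f$.

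**Proof.** (i) We have $\|MZ_x\|^2=V_s$ and $\sum_xMZ_x=0$. By symmetry of the labels, $\mathbb E\langle MZ_x,MZ_{x'}\rangle=-V_s/(N-1)$ for $x\ne x'$. Hence

$$\mathbb E\|MZ_F\|^2=\frac{V_s}f\Big(1-\frac{f-1}{N-1}\Big)=\frac{pV_s}{f(N-1)}.$$

(ii) Neither $\operatorname{clip}$ nor $\Pi$ increases the norm. So $\|W_F\|\le\beta\|JZ_F\|\le\beta\|MZ_F\|$, and (i) applies.

(iii) Let $Y_k$ be the $k$-th coordinate of $JZ_F$. It is the average of $f$ draws without replacement from a population of mean zero contained in $[-1,1]$. Hoeffding's inequality, which holds without replacement [8, Section 6], gives $\Pr(|Y_k|\ge r)\le2\exp(-fr^2/2)$ for $r>0$. Therefore

$$\mathbb E\big(|Y_k|-\tau/\beta\big)_+^2\le\int_0^\infty4r\exp\Big(-\frac f2\big(\tau/\beta+r\big)^2\Big)dr\le\omega^2\int_0^\infty4r\exp\Big(-\frac{fr^2}2\Big)dr=\frac{4\omega^2}f .$$

The coordinates of $JZ_F$ sum to zero, so $T_F=\Pi\big(\operatorname{clip}(\beta JZ_F)-\beta JZ_F\big)$. It follows that

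$$\mathbb E\|T_F\|^2\le\frac{\beta^2}2\sum_{k=1}^s\mathbb E\big(|Y_k|-\tau/\beta\big)_+^2\le\frac{2s\beta^2\omega^2}f .$$

We conclude with $V_s\ge s/8$, which holds for $s\ge2$. $\square$

**Proposition 7.** *Let $s\ge2$, let $p,f\ge1$ with $s$ dividing $p+f$, and let $0<\beta\le\theta<1$. Then, with $\omega$ as above,*

$$L(s,p)\ \ge\ \theta\beta V_s\left[\frac1{p+f}-4\omega\Big(\frac1p+\frac1f\Big)\right]. \tag{9}$$

**Proof.** We verify the hypothesis of Proposition 5 for $\mathcal I(f,\theta,\beta)$.

A cyclic shift of the grades preserves the law of $G$. Since $J$ is circulant, it shifts the coordinates of $\rho_{x,F}$ in the same way. Hence $\mathbb E\rho_{x,F}=u$, and all alternatives have the same mean grade. For distinct alternatives $a=(x,F,l)$ and $b=(x',F',l')$, identity (5) and conditional independence then give

$$R(a,b)=\lambda_s+\mathbb E\big\langle M(\theta Z_x+W_F),\ \theta Z_{x'}+W_{F'}\big\rangle. \tag{10}$$

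Let $A$ be a non-empty set of at most $p$ alternatives. Choose a set $F'$ of $f$ labels avoiding the first components of all members of $A$. Choose also an index $l'$ different from all their third components. Let $\nu$ be the law of $(x',F',l')$, where $x'$ is uniform in $F'$ with probability $\beta/\theta$, and uniform in $[N]$ otherwise.

The support of $\nu$ is disjoint from $A$. For fixed $G$, the average of $\theta Z_{x'}$ under $\nu$ is $\beta Z_{F'}$. So for $a=(x,F,l)\in A$, (10) gives $R(a,\nu)=\lambda_s+S_1+S_2$, where

$$S_1=\theta\,\mathbb E\langle MZ_x,\ \beta Z_{F'}+W_{F'}\rangle,\qquad S_2=\mathbb E\langle W_F+JW_F,\ \beta Z_{F'}+W_{F'}\rangle .$$

*Bound on $S_1$.* The vector $\beta Z_{F'}+W_{F'}=\beta MZ_{F'}+T_{F'}$ depends only on the restriction of $G$ to $F'$. Given this restriction, the $p$ labels outside $F'$ are exchangeable, and their vectors sum to $-fZ_{F'}$. As $x\notin F'$, the conditional mean of $Z_x$ is $-(f/p)Z_{F'}$. By the Cauchy–Schwarz inequality and Proposition 6 (i) and (iii),

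$$S_1=-\frac{\theta f}p\Big(\beta\,\mathbb E\|MZ_{F'}\|^2+\mathbb E\langle MZ_{F'},T_{F'}\rangle\Big)\le-\frac{\theta\beta V_s}{N-1}+\frac{4\theta\beta\omega V_s}p .$$

*Bound on $S_2$.* Let $Q$ reverse the order of the coordinates of $\mathbb R^s$. It is an isometry, and $JQ=-QJ$. The maps $\operatorname{clip}$ and $\Pi$ are odd and commute with $Q$.

Replacing $G$ by $s+1-G$ preserves its law. It turns $Z_{F'}$, $W_F$ and $W_{F'}$ into $QZ_{F'}$, $-QW_F$ and $-QW_{F'}$ respectively. Both $\langle W_F,Z_{F'}\rangle$ and $\langle JW_F,W_{F'}\rangle$ change sign, so both have mean zero. By skew-symmetry of $J$, the two remaining terms of $S_2$ combine to give

$$S_2=\mathbb E\big[\langle W_F,W_{F'}\rangle-\beta\langle W_F,JZ_{F'}\rangle\big]=\mathbb E\langle W_F,T_{F'}\rangle\le\frac{4\beta^2\omega V_s}f .$$

The last step uses Proposition 6 (ii) and (iii). It holds whatever the intersection of $F$ and $F'$.

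Since $\beta\le\theta$ and $N-1<p+f$, the sum $S_1+S_2$ is at most the negative of the right-hand side of (9). This is true for every $a\in A$, so Proposition 5 applies. $\square$

**Remark 3.** Unequal weights are not essential. The value $\sigma(p)$ is continuous in the weights, and rational weights can be made equal by duplicating criteria. Hence $\sigma_s(p)$ is also the infimum over equally weighted instances.

### 4.3 The worst-case score

We now choose the parameters in (9), with no attempt to optimize the absolute constants. Taking $\theta$ and $\beta$ close to one, and $f$ small compared with $p$, shows that Proposition 3 is asymptotically exact.

**Proposition 8.** *For all $s\ge2$ and $p>s^2$,*

$$\Big(1-4100\,(s^2/p)^{1/4}\Big)\frac{s^2-1}{6sp}\ \le\ L(s,p)\ \le\ \frac{s^2-1}{6sp}.$$

*In particular, for every fixed $s\ge2$,*

$$\lim_{p\to\infty}\ p\left(\frac{s+1}{2s}-\sigma_s(p)\right)=\frac{s^2-1}{6s}.$$

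**Proof.** The upper bound is Proposition 3. For the lower bound, let $\delta=(s^2/p)^{1/4}<1$ and $\theta=\beta=1-\delta$. Let $f$ be the integer in $[\delta p,\delta p+s)$ such that $s$ divides $p+f$. As $s\le s^2=\delta^4p\le\delta p$, we have $f\le2\delta p$.

Using $\exp(-x)\le2/x^2$ for $x>0$, we obtain

$$\omega\le\exp\Big(-\frac{\delta^3p}{16s^2}\Big)=\exp\Big(-\frac1{16\delta}\Big)\le512\,\delta^2 .$$

The bracket in (9) is thus at least

$$\frac1p\Big(1-2\delta-\frac{8\omega}\delta\Big)\ge\frac{1-4098\,\delta}p .$$

Finally, $(1-\delta)^2(1-4098\,\delta)\ge1-4100\,\delta$. $\square$

The same family gives the order of the loss for all values of the parameters.

**Proposition 9.** *There is an absolute constant $\kappa>0$ such that, for all $s\ge2$:*

(i) *for all $p\ge1$,*

$$\kappa\min\Big(\frac sp,\frac1{\sqrt p}\Big)\le L(s,p)\le\min\Big(\frac s{6p},\sqrt{\frac\pi{2p}}\Big);$$

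(ii) *the least $p$ such that $\sigma(p)>1/2$ in every $s$-graded instance lies between $4\kappa^2s^2$ and $\lceil s^2/3\rceil$.*

**Proof.** (i) The upper bound follows from Propositions 3 and 4. For the lower bound, set $\kappa_0=1/1536$ and $\kappa=\kappa_0^3$.

Assume first that $p\ge s$. Take $\theta=1/2$, $\beta=\frac1{16}\min(1,\sqrt p/s)$, and $f\in[p,2p)$ such that $s$ divides $p+f$. Then $\omega\le\exp(-4)<1/48$. The bracket in (9) is at least $\frac1{3p}-\frac8{48p}=\frac1{6p}$. With $V_s\ge s/8$, this gives

$$L(s,p)\ge\frac{\beta s}{96p}=\kappa_0\min\Big(\frac sp,\frac1{\sqrt p}\Big)\qquad\text{for }p\ge s. \tag{11}$$

Assume now that $p<s$, and let $q=p/\kappa_0^2$, which is an integer. Note that $\sigma_s(p)$ is non-decreasing in $p$ and non-increasing in $s$. If $s\le q$, then (11) gives

$$L(s,p)\ge L(s,q)\ge\kappa_0\min\big(\kappa_0^2,\ \kappa_0/\sqrt p\big)\ge\kappa/\sqrt p .$$

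If $s>q$, then (11) applied with $q$ grades and size $q$ gives

$$\sigma_s(p)\le\sigma_q(q)\le\frac12+\frac1{2q}-\frac{\kappa_0}{\sqrt q}=\frac12+\frac{\kappa_0^2}{2p}-\frac{\kappa_0^2}{\sqrt p}\le\lambda_s-\frac\kappa{\sqrt p}.$$

(ii) We have $\lambda_s-\frac12=\frac1{2s}$. If $p\ge s^2/3$, then $V_s/p<\frac1{2s}$, and Proposition 3 gives $\sigma(p)>1/2$ in every instance. If $p<4\kappa^2s^2$, then $p\le s^2$, and (i) gives $L(s,p)\ge\kappa/\sqrt p>\frac1{2s}$. Some instance then has $\sigma(p)<1/2$. $\square$

### 4.4 Absorbing sets versus kernels

A set $A$ is *absorbing* in the $\lambda$-cut if $score(A)\ge\lambda$. It is *interior stable* if $R(a,b)<\lambda$ for all distinct $a,b\in A$. A *kernel* is a set with both properties. It is shown in [2] that the set chosen by $C_p$ need not be interior stable in the $\sigma(p)$-cut. Our instances show that all absorbing sets may even be larger, by a definite factor, than all interior stable sets.

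**Proposition 10.** *Fix $s\ge2$, and consider the $(\lambda_s-\epsilon)$-cuts of $s$-graded instances as $\epsilon\to0^+$.*

(i) *The largest possible size of an interior stable set, and that of a kernel, are both $(1+o(1))\frac{s-1}{2s\epsilon}$.*

(ii) *The largest possible size of a minimum absorbing set is $(1+o(1))\frac{s^2-1}{6s\epsilon}$.*

**Proof.** (i) This is Plotkin's argument. Let $\mu$ be uniform on an interior stable set of size $k$. By (3),

$$\lambda_s\le R(\mu,\mu)\le\frac{1+(k-1)(\lambda_s-\epsilon)}k,$$

so $k\le1+\frac{s-1}{2s\epsilon}$. Conversely, let $k$ be the largest multiple of $s$ strictly below this bound. In instance (1), the whole set $X$ is then a kernel.

(ii) By Proposition 3, $\lceil V_s/\epsilon\rceil$ alternatives always suffice. Fix $\eta\in(0,1)$ and let $p=\lfloor(1-\eta)V_s/\epsilon\rfloor$. For small $\epsilon$, Proposition 8 gives $L(s,p)>\epsilon$. Some instance then has no absorbing set of at most $p$ alternatives. $\square$

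The ratio of these two sizes tends to $(s+1)/3$. Hence, for $s\ge3$ and small $\epsilon$, there are instances in which no union of fewer than $(s+1)/3$ interior stable sets is absorbing.

## 5 Conclusion

For concordance relations without veto on scales of $s$ grades, the rule $C_p$ always reaches a score of $\frac{s+1}{2s}-\frac{s^2-1}{6sp}$. No rule selecting at most $p$ alternatives can improve either constant in a guarantee valid for all $p$. Bounding the number of grades therefore changes the rate of convergence, from the $1/\sqrt p$ known for strict rankings to $1/p$.

Several questions remain. For $s\ge3$ we have determined $\sigma_s(p)$ asymptotically, but not exactly for a given $p$. When $p$ is of order $s^2$ or smaller, our bounds agree only up to constant factors, so the sharp constant in Proposition 9 (ii) is open. Finally, our instances have very many alternatives and criteria, and it would be useful to know how many are needed to approach the worst case.
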